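# The Exact Trade-off between Inertia and Over-Relaxation in the Constant-Step Proximal Point Algorithm for Radial Strongly Quasiconvex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the relaxed-inertial proximal point algorithm with a constant proximal step, inertia $\alpha\in\,]0,1[$ and relaxation $\rho\in\,]0,2[$. When $\rho\ge1$ or $\alpha\le1/\sqrt2$, we prove that it converges for all continuous radial strongly quasiconvex functions if and only if
$$\rho\le\frac{2(1+\alpha)(1-\alpha^2)}{1+2\alpha(1-\alpha^2)},$$
and that the convergence is then linear. Without relaxation, the exact inertial bound is thus $1/\sqrt2$. Everywhere above this curve, and in every dimension, the algorithm cycles on some smooth strongly quasiconvex function. For nonradial functions and $\rho\ge1$ we prove convergence below a second curve, within $O(\alpha^3)$ of the first. A planar example with $\rho=1$ shows that the exact result does not extend to them.

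**Keywords:** Proximal point algorithms, Inertia, Over-relaxation, Strong quasiconvexity, Periodic orbits.

## 1 Introduction

Two common modifications of the proximal point algorithm are an extrapolation with parameter $\alpha$ before each proximal step and a relaxation with parameter $\rho$ after it. For convex functions, constant parameters and $\rho=1$, every $\alpha<1$ is admissible [1]. For monotone operators the classical bound is $\alpha<1/3$ [2], which in the presence of relaxation becomes (see [3])
$$\rho<\frac{2(1-\alpha)^2}{2\alpha^2-\alpha+1}.\tag{1.1}$$

Maingé [15] studied inertial proximal steps for quasiconvex functions, and Lara [13] analyzed the plain method for strongly quasiconvex ones. Grad, Lara and Marcavillaca [11] then showed that the relaxed-inertial method of [4] converges for continuous strongly quasiconvex functions under (1.1). Later developments can be found in [8, 12]. With a constant proximal step and $\rho=1$, descent arguments for general nonconvex functions allow $\alpha<1/2$ (see [5], and also [16]).

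All test problems in [11] have the form $\max\{\sqrt{\|x\|},\|x\|^2-q\}$. They are radial, and on a radial function the iterates never leave a line. This suggests a question. *On such functions, how much inertia can really be combined with a given relaxation?* Is the trade-off an effect of the proofs, or does nonconvexity impose it?

For a constant proximal step, the answer is governed by
$$\rho^*(\alpha):=\frac{2(1+\alpha)(1-\alpha^2)}{1+2\alpha(1-\alpha^2)}.\tag{1.2}$$
For lower semicontinuous strongly quasiconvex functions that are radial or of one variable, we obtain linear convergence with arbitrary sequences $\alpha_k\in[0,\alpha]$ and $\rho_k\in[1,\rho^*(\alpha)]$, where $0<\alpha\le1/\sqrt2$ (Theorem 3.1). Whenever $\rho>\rho^*(\alpha)$, the algorithm cycles on a smooth radial strongly quasiconvex function (Theorem 4.1). In particular, no relaxation parameter is safe for all $\alpha<1$, in contrast with the convex case. For radial functions these two results decide every pair $(\alpha,\rho)$ outside the rectangle $\alpha>1/\sqrt2$, $\rho<1$.

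The convergence proof does not use function values. The points visited while moving away from the minimizer limit, through the monotonicity of the proximity operator, the size of the steps on the way back. We determine the largest possible return speed.

Certifying nonconvergence by a periodic orbit is a known technique for the heavy-ball method [9, 10, 14]. The tightness of conditions like (1.1) was tested numerically on rotations in [7]. Our cycles resemble the limit cycles caused by truncation in recursive digital filters [6]. We are not aware of an earlier appearance of (1.2).

Section 2 collects the basic tools. Section 3 proves convergence up to the curve (1.2), and Section 4 constructs cycles above it. Section 5 treats functions that are not radial.

## 2 Preliminaries and Basic Definitions

Throughout, $K\subseteq\mathbb R^n$ is a linear subspace and $t^+:=\max\{t,0\}$. A function $h:K\to\mathbb R$ is *strongly quasiconvex* with modulus $\gamma>0$ if
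$$h(\lambda x+(1-\lambda)y)\le\max\{h(x),h(y)\}-\lambda(1-\lambda)\frac\gamma2\|x-y\|^2\tag{2.1}$$
for all $x,y\in K$ and $\lambda\in[0,1]$. It is *quasiconvex* if (2.1) holds with $\gamma=0$. A lower semicontinuous strongly quasiconvex function has exactly one minimizer [13, Corollary 3]. We call $h$ *radial* if it has a minimizer $\overline x$ such that $h(x)$ depends only on $\|x-\overline x\|$.

For $c>0$ we write
$$\operatorname{Prox}_{ch}(y):=\operatorname*{arg\,min}_{x\in K}\Big\{h(x)+\frac1{2c}\|x-y\|^2\Big\}.$$
This set is nonempty when $h$ is lower semicontinuous and bounded below. The following facts are standard.

**Lemma 2.1.** (cf. [13, Proposition 7]) *Let $h$ satisfy (2.1) with $\gamma\ge0$, and let $z\in\operatorname{Prox}_{ch}(y)$.*

(a) *If $h(x)\le h(z)$, then $\langle y-z,z-x\rangle\ge\frac{c\gamma}2\|z-x\|^2$.*

(b) *If $z'\in\operatorname{Prox}_{ch}(y')$, then $\langle y-y',z-z'\rangle\ge0$.*

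*Proof.* For (a), compare $z$ with $z+\lambda(x-z)$ using (2.1), divide by $\lambda$ and let $\lambda\downarrow0$. For (b), compare $z$ with $z'$ in both proximal problems and add. □

**Lemma 2.2.** *If $F$ is strongly convex and $t\mapsto\varphi(t)-mt$ is nondecreasing for some $m>0$, then $\varphi\circ F$ is strongly quasiconvex. So is the maximum of finitely many strongly quasiconvex functions.*

*Proof.* The function $F$ satisfies (2.1), and $\varphi(t-s)\le\varphi(t)-ms$ for $s\ge0$. For a maximum, use the smallest of the moduli. □

## 3 Convergence up to the Critical Curve

We consider [11, Algorithm 1] with a constant proximal step.

**Algorithm 1.**

**Step 0.** Take $x^0=x^{-1}\in K$, $c>0$, $\alpha\in\,]0,1[$, $0<\rho'\le\rho''<2$ and $k=0$.

**Step 1.** Pick $\alpha_k\in[0,\alpha]$ and compute
$$y^k=x^k+\alpha_k(x^k-x^{k-1}),\qquad z^k\in\operatorname{Prox}_{ch}(y^k).$$

**Step 2.** Stop if $z^k=y^k$. Otherwise pick $\rho_k\in[\rho',\rho'']$, put
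$$x^{k+1}=(1-\rho_k)y^k+\rho_kz^k,$$
increase $k$ by one and return to Step 1.

We speak of *constant parameters* when $\alpha_k\equiv\alpha$ and $\rho_k\equiv\rho$. The following assumptions will be used.

- (Q) $h$ is lower semicontinuous and quasiconvex, and has a minimizer $\overline x$.
- (S) $h$ is lower semicontinuous and strongly quasiconvex.
- (R) $\dim K=1$, or $h$ is radial about $\overline x$.

Assumption (S) implies (Q). Under (S), Lemma 2.1(a) shows that the algorithm can stop only at $\overline x$. All convergence statements below concern runs that do not stop.

Put
$$\mu:=\frac{\alpha(1+\alpha)}{1+\alpha-\alpha^2}=\alpha+\frac{\alpha^3}{1+\alpha-\alpha^2}.$$
Then $\alpha<\mu<1+\alpha$, and direct computation gives
$$2(1-\alpha)<\rho^*(\alpha)=\frac{2(1+\alpha-\mu)}{1+2\alpha-\mu}<2.\tag{3.1}$$
The inequalities $\rho^*(\alpha)\ge1$, $\mu\le1$ and $\alpha\le1/\sqrt2$ are equivalent.

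Our condition on the parameters is
$$\rho''\le\min\{1,\rho'\}\,\rho^*(\alpha).\tag{3.2}$$
Set $\omega:=\min\{1,\rho'\}$ and $\sigma:=\rho''/\omega-1\ge0$. Condition (3.2) implies $\sigma<1$ and is equivalent to
$$2\alpha\sigma\le(1-\sigma)(1-\mu).\tag{3.3}$$
If one of (3.2) and (3.3) is strict, so is the other.

We first reduce the algorithm to a scalar recursion.

**Proposition 3.1.** *Under (Q) and (R), all iterates lie on a line through $\overline x$. Identify this line with $\mathbb R$ so that $\overline x=0$, and let $x_k,y_k,z_k$ be the coordinates of $x^k$, $y^k$ and $(1-\omega)y^k+\omega z^k$. There is $\theta\in\,]0,1]$, with $\theta<1$ under (S), such that*

(a) *$y_i<y_j$ implies $z_i\le z_j$;*

(b) *$z_k$ lies between $0$ and $\theta y_k$;*

(c) *$x_{k+1}=z_k-\sigma_k(y_k-z_k)$ for some $\sigma_k\in[0,\sigma]$.*

*Proof.* We have $\operatorname{Prox}_{ch}(\overline x)=\{\overline x\}$. If $y\ne\overline x$, the unique point nearest to $y$ on a sphere centered at $\overline x$ lies on the ray from $\overline x$ through $y$. For radial $h$, every proximal point of $y$ therefore lies on that ray. Since $x^0=x^{-1}$, the first claim follows.

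Part (a) follows from Lemma 2.1(b). By Lemma 2.1(a) with $x=\overline x$, the coordinate of $z^k$ lies between $0$ and $y_k/(1+c\gamma/2)$. Hence (b) holds with $\theta=1-\omega+\omega/(1+c\gamma/2)$. Part (c) holds with $\sigma_k=\rho_k/\omega-1$. □

In the next three statements we assume (Q), (R) and (3.2), and write $d_k:=x_k-x_{k-1}$.

As the algorithm does not stop, $y_k\ne0$ for all $k$. A *swing* is a maximal interval of indices on which $y_k$ has constant sign. By symmetry it suffices to study positive swings. If $y_j>0$, Proposition 3.1 gives
$$z_j-\sigma(y_j-z_j)\le x_{j+1}\le z_j\le\theta y_j,\qquad d_{j+1}\le y_j-x_j\le\alpha d_j^+.\tag{3.4}$$

The next lemma shows how an earlier outward step limits a later inward one.

**Lemma 3.1.** *Let $i-1$, $i$ and $l$ belong to a positive swing, with $y_{i-1}<y_l\le y_i$. Then $d_i>0$ and*
$$x_{l+1}\ge x_i^+-\sigma\alpha d_i.$$

*Proof.* From $x_i\le y_{i-1}<y_i=x_i+\alpha_id_i$ we get $d_i>0$. By Proposition 3.1 and (3.4), $z_l\ge z_{i-1}\ge x_i^+$. Hence $y_l-z_l\le y_i-x_i\le\alpha d_i$, and the first inequality of (3.4) concludes the proof. □

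We now prove the central estimate.

**Proposition 3.2.** *There is $\nu\in\,]\alpha,\mu]$, with $\nu<\mu$ when $\theta<1$, such that the following holds. If $k\le m$ belong to the same positive swing and $y_m\le y_k$, then*
$$x_m\le x_k^++\nu d_k^+.\tag{3.5}$$

*Proof.* Let $\beta:=\alpha$ if $\sigma>0$, and $\beta:=\theta\alpha$ if $\sigma=0$. We choose $\nu$ so that, with $A:=\nu+\sigma\alpha$,
$$\alpha+\theta\alpha^2+\alpha^2\nu\le(1+\alpha)\nu,\tag{3.6}$$
$$\alpha^2A\le(\nu-\alpha)\Big(1+\frac1\beta-\sigma\alpha-\alpha A\Big).\tag{3.7}$$

Consider first $\nu=\mu$. With $1$ in place of $\theta$, (3.6) is an equality. With $\alpha$ in place of $\beta$, (3.7) reduces to
$$\sigma\alpha^2\le(1+\alpha)(1-A).$$
This holds, strictly if $\sigma>0$, because (3.3) gives $1-A\ge\sigma\alpha$. So $\nu=\mu$ satisfies (3.6) and (3.7). If $\theta<1$, both are strict at $\nu=\mu$, and we take $\nu$ slightly smaller.

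We prove (3.5) by induction on $m-k$, the case $m=k$ being trivial. Let $m>k$, $a:=x_k^+$ and $d:=d_k^+$, so that $y_k\le a+\alpha d$. If $d_m\ge0$, then $x_m\le y_m\le y_k$ and (3.5) follows.

Suppose $d_m<0$. Then $y_m\ge x_m+\alpha d_m$, and so
$$x_m\le y_k+\alpha(x_{m-1}-x_m).\tag{3.8}$$
Let $i$ be the first index in $[k,m-1]$ with $y_i\ge y_{m-1}$. The induction hypothesis for the pair $(i,m-1)$ gives
$$x_{m-1}\le x_i^++\nu d_i^+.\tag{3.9}$$
We distinguish three cases.

(i) *$i=k$.* Then $x_m<x_{m-1}\le a+\nu d$.

(ii) *$i=k+1$.* By (3.4), $x_i^+\le a+\theta\alpha d$ and $d_i^+\le\alpha d$. From (3.8), (3.9) and (3.6),
$$(1+\alpha)x_m\le(1+\alpha)a+(\alpha+\theta\alpha^2+\alpha^2\nu)d\le(1+\alpha)(a+\nu d).$$

(iii) *$i\ge k+2$.* Lemma 3.1 with $l=m-1$ gives $d_i>0$ and $x_m\ge x_i^+-\sigma\alpha d_i$. By (3.9), $x_{m-1}-x_m\le Ad_i$, so (3.8) yields
$$x_i-\sigma\alpha d_i\le x_m\le x_k+\alpha d+\alpha Ad_i.\tag{3.10}$$

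Since $d_i>0$, (3.4) shows that $d_k,\dots,d_i$ are all positive. Moreover, $d_i\le\beta d_{i-1}$. For $\sigma>0$ this is (3.4). For $\sigma=0$ we have $x_{i-1}=z_{i-2}\ge0$, whence $d_i\le\theta y_{i-1}-x_{i-1}\le\theta\alpha d_{i-1}$.

Consequently $x_i\ge x_k+(1+1/\beta)d_i$, and (3.10) implies
$$\Big(1+\frac1\beta-\sigma\alpha-\alpha A\Big)d_i\le\alpha d.$$
By (3.7), $\alpha Ad_i\le(\nu-\alpha)d$. The second inequality of (3.10) now gives (3.5). □

As a consequence, the swings shrink geometrically.

**Proposition 3.3.** *Suppose that (3.2) is strict or $\theta<1$. There are $\tau>0$ and $\lambda<1$ such that*
$$N_k:=(x_k\operatorname{sgn}y_k)^++\tau\,(d_k\operatorname{sgn}y_k)^+$$
*satisfies $N_{m+1}\le\lambda N_k$ whenever $m$ is the last index of the swing containing $k$.*

*Proof.* Let the swing be positive, and let $a,d,A$ be as above. Put $a':=(-x_{m+1})^+$ and $d':=(x_m-x_{m+1})^+$. We claim that
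$$a'\le\sigma a+\sigma\alpha d,\qquad d'\le(1+\sigma)a+Ad.\tag{3.11}$$

Let $i$ be the first index in $[k,m]$ with $y_i\ge y_m$. By Proposition 3.2, $x_m\le x_i^++\nu d_i^+$. If $i=k$, then (3.4) gives $x_{m+1}\ge-\sigma y_m\ge-\sigma(a+\alpha d)$, and (3.11) follows. If $i>k$, Lemma 3.1 gives $a'\le\sigma\alpha d_i$ and $d'\le Ad_i$. Since $d_i\le d$, (3.11) follows again.

By (3.3) and our hypothesis,
$$(1-\sigma)(1-A)-(1+\sigma)\sigma\alpha=(1-\sigma)(1-\nu)-2\alpha\sigma>0.$$
Thus $A<1$, and we can choose $\tau$ with
$$\frac{\sigma\alpha}{1-A}<\tau<\frac{1-\sigma}{1+\sigma}.$$
Then (3.11) gives the assertion with $\lambda=\max\{\sigma+\tau(1+\sigma),\,A+\sigma\alpha/\tau\}<1$. □

We can now state the first main result. It requires no monotonicity of $\{\alpha_k\}_k$.

**Theorem 3.1.** *Let $\{x^k\}_k$ be generated by Algorithm 1.*

(a) *If (Q) and (R) hold and (3.2) is strict, then $\sum_k\|x^{k+1}-x^k\|<+\infty$. In particular, $\{x^k\}_k$ converges.*

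(b) *If (S), (R) and (3.2) hold, there are $C>0$ and $q<1$ such that $\|x^k-\overline x\|\le Cq^k$ for all $k$.*

*Proof.* Proposition 3.3 applies in both cases. Let $k\le l$ belong to the same positive swing, and put $U:=x_k^++\frac\alpha{1-\alpha}d_k^+$. For $k\le j\le l$, (3.4) gives $d_{j+1}^+\le\alpha^{j+1-k}d_k^+$, hence $y_j\le U$ and $x_{j+1}\ge-\sigma y_j\ge-U$. Therefore
$$\sum_{j=k}^l|d_{j+1}|=2\sum_{j=k}^ld_{j+1}^++x_k-x_{l+1}\le3U.$$
Summing over successive swings and using Proposition 3.3, we find $C_1$ such that
$$L_k:=\sum_{j\ge k}|d_j|\le C_1(|x_k|+|d_k|),\qquad\forall\,k\ge0.\tag{3.12}$$
This proves (a).

Under (S) we have $\theta<1$, and Proposition 3.1 gives
$$(1-\theta)|y_k|\le|y_k-z_k|\le|y_k-x_{k+1}|\le|d_k|+|d_{k+1}|.$$
Hence $|x_k|\le C_2(|d_k|+|d_{k+1}|)$ for some $C_2$. Together with (3.12), this yields $L_k\le C_3(L_k-L_{k+2})$ for some $C_3>1$. So $L_k$ decays geometrically, and so does $|x_k|\le C_2L_k$. □

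**Remark 3.1.** The constant step cannot be replaced by the assumption $c_k\ge c'>0$ of [11]. Take $h(x)=x^2/2$ and constant parameters with $\rho>2(1-\alpha)$. Consider one step with $c_k=+\infty$ followed by many steps with $c_k=0$. As their number grows, the linear map acting on $(x^k,x^{k-1})$ tends to a map of rank one, with eigenvector $(1,1)$ and eigenvalue $1-\rho/(1-\alpha)<-1$. By continuity, some periodic sequence of positive finite steps produces unbounded iterates.

## 4 Periodic Orbits above the Critical Curve

In this section the parameters are constant. We first show that strictly monotone scalar data come from a smooth strongly quasiconvex function.

**Lemma 4.1.** *Let $0<s_0<\dots<s_N$ and $t_0<\dots<t_N$, with $s_i<t_i$ for all $i$. For every $n\ge1$ and $c>0$ there is a radial, strongly quasiconvex $h\in C^\infty(\mathbb R^n)$ with Lipschitz gradient such that $h+\frac1{2c}\|\cdot\|^2$ is strongly convex and*
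$$\operatorname{Prox}_{ch}(t_ie)=\{s_ie\}$$
*for all $i$ and all unit vectors $e$.*

*Proof.* Choose $\delta>0$ with $t_i>(1+\delta)s_i$ for all $i$. By rounding the corners of a suitable piecewise affine interpolant, we obtain $Q\in C^\infty([0,+\infty[)$ with
$$Q'>0,\qquad Q(s)\ge(1+\delta)s,\qquad Q(s_i)=t_i,$$
and with $Q(s)/s$ constant near $0$ and near $+\infty$. Put
$$h(x):=\frac1c\int_0^{\|x\|}(Q(s)-s)\,ds.$$
This function is smooth and has a bounded Hessian. It equals $\varphi(\|x\|^2)$ with $\varphi'\ge\delta/(2c)$, so it is strongly quasiconvex by Lemma 2.2.

The Hessian of $ch+\frac12\|\cdot\|^2$ has its eigenvalues among $Q'(\|x\|)$ and $Q(\|x\|)/\|x\|$, which are bounded away from zero. The gradient of this function at $s_ie$ is $t_ie$, which identifies the proximal point. □

To three consecutive terms $u,v,w$ of a finite real sequence we attach the *pair* $(y,z)$ given by
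$$y:=v+\alpha(v-u),\qquad z:=y-\frac{y-w}\rho.$$
Algorithm 1 moves from $(u,v)$ to $(v,w)$ precisely when it selects $z$ as the proximal point of $y$.

The next construction follows case (ii) in the proof of Proposition 3.2. The extrapolated points on the way back fall just below those on the way out.

**Proposition 4.1.** *Let $\rho>2(1-\alpha)$. For every integer $J\ge2$ there is a finite real sequence that begins with $-1,0$, has two equal consecutive terms before its last term $X$, and satisfies the following.*

(a) *Its distinct pairs can be listed as $(t_i,s_i)$, $1\le i\le N=2J$, with $s_i<t_i$ and with both coordinates strictly increasing in $i$.*

(b) *The point $t_0$ extrapolated from its last two terms satisfies $t_0<t_1$.*

(c) *As $J\to\infty$, we have $t_0,t_1,s_1\to\alpha$, $s_3\to\alpha+\alpha^2$ and $X\to\mu$.*

(d) *If $\rho=1$, then $s_1<t_0$, $s_3<t_2$ and $s_2=X$, and $(t_2,s_2)$ is attached only to the last three terms.*

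*Proof.* For small $\varepsilon\ge0$ and $j\ge1$, define
$$w_1:=\alpha-(1+\alpha)\varepsilon,\qquad w_{j+1}:=\frac{w_j+1}\alpha,\qquad r_0:=0,\qquad r_j:=r_{j-1}-w_j,$$
$$p_j:=r_j-1,\qquad q_0:=r_1-\varepsilon,\qquad q_j:=\frac{r_j-\varepsilon+\alpha q_{j-1}}{1+\alpha}.$$
Note that $q_1=q_0$. Consider the sequence
$$p_{J+2},\ p_{J+1},\ \dots,\ p_1,\ q_0,\ q_1,\ \dots,\ q_J.\tag{4.1}$$
The extrapolated point is $r_j$ at $p_{j+1}$, it is $r_0$ at $q_0$, and it is $r_j-\varepsilon$ at $q_j$ for $j\ge1$. Both occurrences of $r_0$ give the same pair, because $q_0=q_1$. For small $\varepsilon>0$, the first coordinates of the pairs are thus
$$r_J<r_{J-1}-\varepsilon<r_{J-1}<\dots<r_1-\varepsilon<r_1<r_0.\tag{4.2}$$
The last two terms extrapolate to $r_J-\varepsilon$.

We check at $\varepsilon=0$ that the second coordinates are smaller than the first ones and increase strictly in the order (4.2). By continuity, this persists for small $\varepsilon>0$.

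Let $\varepsilon=0$ and $G_j:=r_j-q_{j+1}$. The second coordinates are $r_j-1/\rho$ on the way out ($1\le j\le J$), and $r_j-G_j/\rho$ at the top and on the way back ($0\le j<J$). Since $G_0=\alpha\in\,]0,1[$, it suffices to show that
$$0<G_j-1<\rho\,w_{j+1},\qquad\forall\,j\ge1.\tag{4.3}$$
We have $G_1=1/\alpha$ and $(1+\alpha)G_j=w_{j+1}-\alpha w_j+\alpha G_{j-1}$. Using $\alpha w_{j+1}-w_j=1$, we obtain
$$(1+\alpha)(G_j-1)=(1-\alpha)(w_{j+1}+w_j)+\alpha(G_{j-1}-1).$$
As $\{w_j\}_j$ is increasing, induction gives $0<G_j-1\le2(1-\alpha)w_{j+1}$ for $j\ge1$. This proves (4.3).

Still for $\varepsilon=0$, we have $w_j\to+\infty$ and $w_j/w_{j+1}\to\alpha$. The numbers $E_j:=q_j-r_j$ satisfy $E_j=\frac\alpha{1+\alpha}(E_{j-1}+w_j)$. Hence
$$\frac{E_j}{w_j}\to\frac\alpha{1+\alpha-\alpha^2},\qquad\frac{q_J-p_{J+1}}{w_{J+2}}=\frac{E_J+w_{J+1}+1}{w_{J+2}}\to\mu.$$

Finally, take $\varepsilon=\varepsilon_J\in\,]0,1[$ small enough and apply the map $t\mapsto(t-p_{J+1})/w_{J+2}$ to (4.1). Then $t_0,t_1,t_2,s_1,s_3$ are the images of $r_J-\varepsilon$, $r_J$, $r_{J-1}-\varepsilon$, $r_J-1/\rho$ and $r_{J-1}-1/\rho$, respectively. Properties (a)–(d) follow. □

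**Theorem 4.1.** *Let $\alpha\in\,]0,1[$, $\rho^*(\alpha)<\rho<2$, $c>0$ and $n\ge1$. There are a radial, strongly quasiconvex $h\in C^\infty(\mathbb R^n)$ and a point $x^0=x^{-1}$ for which Algorithm 1 with constant parameters generates a nonconstant periodic sequence. The gradient of $h$ is Lipschitz and all proximal subproblems are strongly convex.*

*Proof.* By (3.1), Proposition 4.1 applies. Append the term $X-1$ to its sequence. The new pair is $(t_0,s_0)$, with
$$s_0:=t_0-\frac{t_0-X+1}\rho.$$
Put $o:=(X-1)/2$. As $J\to\infty$,
$$s_0\to\alpha-\frac{1+\alpha-\mu}\rho<\alpha,\qquad s_0-o\to\frac{1+2\alpha-\mu}2-\frac{1+\alpha-\mu}\rho.$$
By (3.1), the last limit is positive exactly when $\rho>\rho^*(\alpha)$. For large $J$ we therefore have $o<s_0<\min\{t_0,s_1\}$.

Move the origin to $o$, apply Lemma 4.1 to the translated pairs, and identify $\mathbb R$ with a line through the origin of $\mathbb R^n$. The algorithm then follows the extended sequence.

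The reflection about $o$ exchanges the first two terms $(-1,0)$ with the last two terms $(X,X-1)$. Since $h$ is even, the algorithm continues along the reflected sequence and returns to its initial state. This periodic orbit has two equal consecutive terms, which we take as $x^{-1}=x^0$. It never triggers the stopping rule, because $s_i\ne t_i$. □

Theorems 3.1 and 4.1 together answer our question.

**Corollary 4.1.** *Let $n\ge1$, $c>0$, $\alpha\in\,]0,1[$ and $\rho\in\,]0,2[$, with $\rho\ge1$ or $\alpha\le1/\sqrt2$. For Algorithm 1 with constant parameters, the following are equivalent.*

(a) *It converges from every starting point, for every continuous radial strongly quasiconvex function on $\mathbb R^n$.*

(b) *It converges linearly to the minimizer from every starting point, for every function satisfying (S) and (R).*

(c) *$\rho\le\rho^*(\alpha)$.*

*For $\rho=1$, these statements hold if and only if $\alpha\le1/\sqrt2$.*

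## 5 Functions That Are Not Radial

By Theorem 4.1, no guarantee for all strongly quasiconvex functions can go above $\rho^*$, in any dimension. We now give a sufficient condition that comes close to this curve. We then show that the curve itself is not always reached.

**Lemma 5.1.** *Let $h$ be quasiconvex, $z\in\operatorname{Prox}_{ch}(y)$ and $g:=y-z$. For all $x\in K$ and $D\ge0$,*
$$2c\,h(z)+\|g\|^2\le2c\,h(x)+\|y-x+Dg\|^2.$$

*Proof.* If $h(x)\le h(z)$, Lemma 2.1(a) gives $\langle g,y-x\rangle\ge0$. Thus $\|y-x\|\le\|y-x+Dg\|$, and we compare $z$ with $x$ in the proximal problem.

Otherwise we compare $z$ with $v:=(x+Dz)/(1+D)$. This point satisfies $h(v)\le h(x)$ and $(1+D)(y-v)=y-x+Dg$. □

Case (i) below is the usual descent argument for nonconvex inertial methods (cf. [5, 16]). Case (ii) uses quasiconvexity through the parameter $D$.

**Theorem 5.1.** *Assume (Q), and let the parameters be constant with*
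$$\text{(i)}\ \ \rho<2(1-\alpha)\qquad\text{or}\qquad\text{(ii)}\ \ 1\le\rho<\rho_*(\alpha):=\frac{2(1-\alpha^2)}{1+\alpha-\alpha^2}.$$
*Then $\sum_k\|x^{k+1}-x^k\|^2<+\infty$. Under (S), $x^k\to\overline x$.*

*Proof.* Put
$$d^k:=x^k-x^{k-1},\qquad g^k:=y^k-z^k,\qquad u^k:=\frac{d^k-\alpha d^{k+1}}\rho,\qquad a:=\frac{\rho\alpha}{1-\alpha^2}.$$
Since $\rho g^k=\alpha d^k-d^{k+1}$,
$$\|u^k\|^2=\|g^k\|^2+\frac{1-\alpha^2}{\rho^2}\big(\|d^k\|^2-\|d^{k+1}\|^2\big).$$
As $d^0=0$, this gives $\sum_{k=0}^m\|u^k\|^2\le\sum_{k=0}^m\|g^k\|^2$.

From $y^k-z^{k-1}=\alpha d^k+(1-\rho)g^{k-1}$ we obtain the identities
$$y^k-z^{k-1}=\alpha a\,u^{k-1}+(1-\rho-a)g^{k-1},$$
$$y^k-z^{k-1}+\alpha a\,g^k=a\,u^k+(1-\rho)g^{k-1}.$$
In case (i), take $D:=0$ and $s:=\alpha a+|1-\rho-a|$. In case (ii), take $D:=\alpha a$ and $s:=a+\rho-1$. In both cases $s<1$.

Apply Lemma 5.1 at $y^k$ with $x=z^{k-1}$, sum over $1\le k\le m$ and use Minkowski's inequality. This yields
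$$(1-s^2)\sum_{k=0}^m\|g^k\|^2\le\|g^0\|^2+2c\,\big(h(z^0)-h(\overline x)\big).$$
So $\{g^k\}_k$ is square summable. So is $\{d^k\}_k$, because $d^{k+1}=\alpha d^k-\rho g^k$.

Under (S), Lemma 2.1(a) gives $\|z^k-\overline x\|\le2\|g^k\|/(c\gamma)\to0$. Hence $x^{k+1}=z^k+(1-\rho)g^k\to\overline x$. □

**Remark 5.1.** The two curves are related by
$$\frac2{\rho_*(\alpha)}-\frac2{\rho^*(\alpha)}=\frac{\alpha^3}{(1+\alpha)(1-\alpha^2)}.$$
Table 1 compares the resulting bounds. Moreover, as $\alpha\uparrow1$, the supremum of the relaxation parameters that work for all strongly quasiconvex functions lies between $2(1-\alpha)$ and $\rho^*(\alpha)\sim8(1-\alpha)$. Its order is therefore exactly $1-\alpha$, whereas (1.1) has order $(1-\alpha)^2$.

**Table 1:** Bounds on $\alpha$ for constant parameters and a constant proximal step, rounded to three decimals.

| | $\rho=1.2$ | $\rho=1.5$ | $\rho=1.8$ |
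|---|---|---|---|
| Sufficient by [11] | 0.275 | 0.186 | 0.086 |
| Sufficient by Theorem 5.1 | 0.500 | 0.303 | 0.110 |
| Necessary, and sufficient under (R) | 0.568 | 0.324 | 0.111 |

Finally, assumption (R) cannot be dropped from Theorem 3.1. In the plane, one sideways step on the way back provides extra speed.

**Theorem 5.2.** *There is $\alpha_0<1/\sqrt2$ with the following property. For every $\alpha\in\,]\alpha_0,1/\sqrt2[$ and $c>0$, Algorithm 1 with $\alpha_k\equiv\alpha$ and $\rho_k\equiv1$ generates a nonconstant periodic sequence for some continuous strongly quasiconvex $h:\mathbb R^2\to\mathbb R$ and some $x^0=x^{-1}$.*

*Proof.* After scaling $h$, we may take $c=1$.

*The orbit.* We use Proposition 4.1 with $\rho=1$. If $\alpha<1/\sqrt2$ is close to $1/\sqrt2$ and $J$ is then taken large, we have $s_2<1<s_3$, and
$$b:=\sqrt{1-s_2^2},\qquad\delta:=(t_1-s_1)^2+4b^2$$
are as small as we wish. Meanwhile $s_2-s_1$ and $s_3-s_2$ stay away from zero. We may thus assume
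$$2\delta<\min\{s_2-s_1,\,s_3-s_2\}^2.\tag{5.1}$$

Put $e:=(1,0)$ and $f:=(s_2,b)$. Place the sequence on the axis $\mathbb Re$, replace its last term by $f$, and append $0$. Its pairs are now $(\eta_i,\zeta_i)$, $0\le i\le N$, where
$$\eta_0=(t_0,(1+\alpha)b),\qquad\eta_i=t_ie\ \ (i\ge1),$$
$$\zeta_0=0,\qquad\zeta_2=f,\qquad\zeta_i=s_ie\ \ (i\ne0,2).$$
The norms $\|\zeta_i\|$ increase strictly.

The new sequence begins with $(-e,0)$ and ends with $(f,0)$. Let $R$ be the orthogonal reflection exchanging the unit vectors $-e$ and $f$. As in Theorem 4.1, it suffices to find an $R$-invariant $h$ with $\operatorname{Prox}_h(\eta_j)=\{\zeta_j\}$ for all $j$.

*A step function.* Let $C_i:=\operatorname{conv}\{\zeta_j,R\zeta_j:j\le i\}$. Every point $v\ne\zeta_i$ in this list satisfies
$$\langle\eta_i-\zeta_i,v-\zeta_i\rangle<0.\tag{5.2}$$
For $i\ne2$ this is read off the first coordinates. For $i=2$ and any $t\ge s_3$, (5.1) gives
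$$\langle te-f,v-f\rangle\le-(s_3-s_2)(s_2-s_1)+2b^2<0.$$
In particular, $\operatorname{dist}(te,C_2)^2=(t-s_2)^2+b^2$ for $t\ge s_3$. For $i\ne0,2$ and $t\ge0$ we have $\operatorname{dist}(te,C_i)=(t-s_i)^+$.

Put $\Delta_i:=\operatorname{dist}(\cdot,C_{i-1})^2-\operatorname{dist}(\cdot,C_i)^2\ge0$. We claim that
$$\max_{j<i}\Delta_i(\eta_j)<\min_{j\ge i}\Delta_i(\eta_j),\qquad1\le i\le N.\tag{5.3}$$

- Every $\eta_j$ projects onto $C_1$ at $s_1e$. Hence $\Delta_1(\eta_j)=2t_js_1-s_1^2$ increases strictly with $j$. It also follows that $\Delta_i(\eta_0),\Delta_i(\eta_1)\le\delta$ for $i\ge2$.
- For $j\ge2$, we have $\Delta_2(\eta_j)\ge(s_2-s_1)^2-b^2>\delta$.
- For $j\ge2$, the numbers $\Delta_3(\eta_j)$ increase strictly with $j$ and are at least $(s_3-s_2)^2>\delta$.
- Let $i\ge4$. The function $t\mapsto\Delta_i(te)$ vanishes on $[0,s_{i-1}]$ and increases strictly afterwards. All the sets $C_l$ lie on or below the line through $-e$ and $f$. For small $b$, the point $\eta_0$ lies above this line and projects into $[-e,f]\subseteq C_2$. Hence $\Delta_i(\eta_0)=0$.

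This proves (5.3). Choose $0=h_0<h_1<\dots<h_N$ with $2(h_i-h_{i-1})$ strictly between the two sides of (5.3), and choose $h_{N+1}$ large. Let $h^\circ$ equal $h_0$ on $C_0$, $h_i$ on $C_i\setminus C_{i-1}$, and $h_{N+1}$ outside $C_N$.

The numbers $h_i+\frac12\operatorname{dist}(\eta_j,C_i)^2$ have a strict minimum at $i=j$. Therefore $\operatorname{Prox}_{h^\circ}(\eta_j)=\{\zeta_j\}$.

*Regularization.* For small $\xi>0$ and $0\le i\le N$, define
$$F_i(x):=\operatorname{dist}(x,C_i)+\xi\big(\|x\|^2-\|\zeta_i\|^2\big).$$
Put $\ell_0:=0$ and $\ell_i:=h_i+\xi F_{i-1}(\zeta_i)$ for $i\ge1$, and set
$$\varphi_i(t):=\xi t+\min\{h_{i+1},(\ell_i+t/\xi^2)^+\},\qquad h:=\max_i\ \varphi_i\circ F_i.$$
The function $h$ is continuous, nonnegative and $R$-invariant. It is strongly quasiconvex by Lemma 2.2.

At $\zeta_j$, the terms with $i>j$ are negative, the term with $i=j$ equals $\ell_j$, and those with $i<j$ equal $h_{i+1}+\xi F_i(\zeta_j)\le\ell_j$. Thus $h(\zeta_j)=\ell_j$, which tends to $h_j$ as $\xi\downarrow0$.

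If $x_\xi\to x\notin C_i$, then $\varphi_i(F_i(x_\xi))\to h_{i+1}$. Hence $\liminf h(x_\xi)\ge h^\circ(x)$ whenever $x_\xi\to x$. The points of $\operatorname{Prox}_h(\eta_j)$ remain bounded, so they all tend to $\zeta_j$ as $\xi\downarrow0$.

It remains to examine a small fixed neighborhood of $\zeta_j$. Let $g:=\eta_j-\zeta_j$. By (5.2), there are $m,L>0$ independent of $\xi$ such that, on this neighborhood and for small $\xi$,
$$\langle g,x-\zeta_j\rangle\le L\operatorname{dist}(x,C_j)-2m\|x-\zeta_j\|\le LF_j(x)-m\|x-\zeta_j\|.$$
If $F_j(x)\ge0$, then
$$h(x)-\ell_j\ge\min\{h_{j+1}-\ell_j,\,F_j(x)/\xi^2\}\ge LF_j(x).$$
If $F_j(x)<0$, then $j\ge1$ and
$$h(x)\ge h_j+\xi F_{j-1}(x)\ge\ell_j-2\xi\|x-\zeta_j\|.$$
In both cases $h(x)-h(\zeta_j)\ge\langle g,x-\zeta_j\rangle$. So the proximal objective at $x$ exceeds its value at $\zeta_j$ by at least $\frac12\|x-\zeta_j\|^2$. We conclude that $\operatorname{Prox}_h(\eta_j)=\{\zeta_j\}$ for small $\xi$. □

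## 6 Conclusions

With a constant proximal step, strong quasiconvexity imposes a real trade-off between inertia and relaxation, although a milder one than (1.1). For radial functions and functions of one variable, the trade-off is exactly $\rho\le\rho^*(\alpha)$ when $\rho\ge1$ or $\alpha\le1/\sqrt2$. Above this curve, neither smoothness of the objective nor strong convexity of the subproblems prevents cycling.

Two questions remain open. The first is the exact radial region for $\alpha>1/\sqrt2$, where we have convergence for $\rho<2(1-\alpha)$ and cycles for $\rho>\rho^*(\alpha)$. The second is the exact region for all strongly quasiconvex functions in a fixed dimension $n\ge2$. By Theorem 5.2, the region in the plane is strictly smaller than the one on the line.

## References

[1] F. Alvarez, On the minimizing property of a second order dissipative system in Hilbert spaces, *SIAM J. Control Optim.*, **38**, 1102–1119, (2000).

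[2] F. Alvarez and H. Attouch, An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping, *Set-Valued Anal.*, **9**, 3–11, (2001).

[3] M.M. Alves and R.T. Marcavillaca, On inexact relative-error hybrid proximal extragradient, forward-backward and Tseng's modified forward-backward methods with inertial effects, *Set-Valued Var. Anal.*, **28**, 301–325, (2020).

[4] H. Attouch and A. Cabot, Convergence rate of a relaxed inertial proximal algorithm for convex minimization, *Optimization*, **69**, 1281–1312, (2020).

[5] R.I. Boţ, E.R. Csetnek and S.C. László, An inertial forward-backward algorithm for the minimization of the sum of two nonconvex functions, *EURO J. Comput. Optim.*, **4**, 3–25, (2016).

[6] T.A.C.M. Claasen, W.F.G. Mecklenbräuker and J.B.H. Peek, Effects of quantization and overflow in recursive digital filters, *IEEE Trans. Acoust. Speech Signal Process.*, **24**, 517–529, (1976).

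[7] D. Cortild and J. Peypouquet, Krasnoselskii-Mann iterations: inertia, perturbations and approximation, arXiv:2401.16870, (2024).

[8] L.M. Després and N. Pischke, A relaxed-inertial proximal point algorithm for strongly quasiconvex equilibrium problems on Hadamard manifolds, arXiv:2607.19164, (2026).

[9] K. Fotopoulos, M. Helcig, K. Deck and J. Alsbach, Non-acceleration of the heavy-ball method in 1D, arXiv:2610.25104, (2026).

[10] B. Goujaud, A. Taylor and A. Dieuleveut, Provable non-accelerations of the heavy-ball method, arXiv:2307.11291, (2023).

[11] S.-M. Grad, F. Lara and R.T. Marcavillaca, Relaxed-inertial proximal point type algorithms for quasiconvex minimization, *J. Global Optim.*, **85**, 615–635, (2023).

[12] S.-M. Grad, F. Lara and R.T. Marcavillaca, Strongly quasiconvex functions: what we know (so far), arXiv:2410.23055, (2024).

[13] F. Lara, On strongly quasiconvex functions: existence results and proximal point algorithms, *J. Optim. Theory Appl.*, **192**, 891–911, (2022).

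[14] L. Lessard, B. Recht and A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, *SIAM J. Optim.*, **26**, 57–95, (2016).

[15] P.E. Maingé, Asymptotic convergence of an inertial proximal method for unconstrained quasiconvex minimization, *J. Global Optim.*, **45**, 631–644, (2009).

[16] P. Ochs, Y. Chen, T. Brox and T. Pock, iPiano: inertial proximal algorithm for nonconvex optimization, *SIAM J. Imaging Sci.*, **7**, 1388–1419, (2014).
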